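# A Sharp Misspecification Threshold For Fixed-Confidence Linear Top-m Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fixed-confidence Top-$m$ identification among $K$ Gaussian arms whose means lie within $\varepsilon$ of a $d$-dimensional linear model. As the error rate $\delta$ vanishes, the optimal sample complexity is $\log(1/\delta)/H_\mu$. The guarantee of Réda, Tirinzoni and Degenne attains this limit, but it avoids a polynomial dependence on $K$ only if $\varepsilon\lesssim\sqrt{H_\mu}/K$. We show that the right condition is $2\varepsilon^2<H_\mu$. We first prove worst-case lower bounds: without this condition, order $K/H_\mu$ samples are needed, and with it, the constant in front of $\log(1/\delta)$ is at least $(\sqrt{H_\mu}-\sqrt2\varepsilon)^{-2}$ when arms are numerous. We then give an algorithm that comes arbitrarily close to that constant, with a remainder polylogarithmic in $K$. The same algorithm is asymptotically optimal for every $\varepsilon$, with a remainder that is tight up to logarithmic factors.

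## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly selects one of $K$ arms and observes a noisy version of its mean. In *fixed-confidence Top-$m$ identification*, it must name the $m$ arms of largest mean with error probability at most $\delta$, using few samples. A change of measure shows that about $\log(1/\delta)/H_\mu$ samples are needed on an instance $\mu$, where $H_\mu$ is the value of a game between sampling proportions and alternative instances (Garivier and Kaufmann, 2016).

When arms are numerous, one hopes to avoid sampling most of them. Linear models allow this: if the means are linear in known $d$-dimensional features, the sample complexity can be made logarithmic in $K$. Real means are only close to linear, so it matters how much *misspecification* this benefit tolerates.

Réda, Tirinzoni and Degenne (2021) studied this question when the deviation from linearity is at most a known $\varepsilon$. Their main result (Theorem 2) says that their algorithm MisLid stops once $tH_\mu$ exceeds $L_\delta:=\log(1/\delta)$ by an error term which is, up to logarithms,
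$$\min\{tK^2\varepsilon^2+d\sqrt t,\ \sqrt{Kt}\}+\sqrt{\min\{tK^2\varepsilon^2+d,\ K\}\,L_\delta}\,.$$
The first branch of each minimum is useful only if $K^2\varepsilon^2\lesssim H_\mu$. For fixed $\varepsilon>0$ and $H_\mu$, the guarantee is thus polynomial in $K$. We determine exactly how large $\varepsilon$ can be, and what it costs.

**Contributions.** (1) We prove lower bounds in terms of $(H_\mu,\varepsilon,K,\delta)$, which hold in the worst case over features and instances. (2) We deduce that a linear dependence on $K$ is unavoidable when $H_\mu\le2\varepsilon^2$. (3) We design an algorithm whose sample complexity is polylogarithmic in $K$ arbitrarily close to that threshold, with a leading constant arbitrarily close to the lower bound. (4) We show that it is also asymptotically optimal for every $\varepsilon$, with a remainder linear in $1/H_\mu$. The table summarizes the results, omitting logarithmic factors in its last row.

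| | MisLid | Theorem 2 | Theorem 1 |
|---|---|---|---|
| Range with no polynomial in $K$ | $\varepsilon\lesssim\sqrt{H_\mu}/K$ | $\varepsilon<\sqrt{H_\mu/2}$ | the range is maximal |
| Factor of $L_\delta$ in that range | $\big(1+O(K\varepsilon/\sqrt{H_\mu})\big)/H_\mu$ | near $(\sqrt{H_\mu}-\sqrt2\varepsilon)^{-2}$ | optimal for $1\ll L_\delta\ll K$ |
| Remainder over $L_\delta/H_\mu$, any $\varepsilon$ | $\sqrt{KL_\delta}/H_\mu^{3/2}+K/H_\mu^2$ | $(\sqrt{KL_\delta}+K)/H_\mu$ | optimal for $H_\mu\le2\varepsilon^2$ |

**Related work.** Asymptotically optimal identification is understood for linear models (Degenne et al., 2020; Jedra and Proutiere, 2020) and in great generality (Degenne and Serré, 2026). General algorithms also have finite-confidence bounds (Degenne et al., 2019; Poiani et al., 2025; Tuynman and Degenne, 2025), but these are polynomial in $K$. The last of them has a remainder nearly linear in $1/H_\mu$, with a leading constant larger than one. Simchowitz et al. (2017) and Chen et al. (2017) showed, for other problems, that terms independent of $\delta$ can dominate.

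Under misspecification, Lattimore et al. (2020), building on Du et al. (2020), showed that an $O(\varepsilon\sqrt d)$-optimal arm can be found cheaply, while a much better one may require trying most arms. Elimination methods (Camilleri et al., 2021; Zhu et al., 2022; Li et al., 2025) have instance-dependent bounds that are logarithmic in $K$. Their answers are guaranteed only up to a tolerance that grows with the misspecification, or when it is small compared with the gaps, and their bounds lose multiplicative factors. To our knowledge, neither the threshold nor the constant above was known. We credit the tools we borrow where they are used.

## 2 Setting

Pulling arm $k\in[K]$ yields an independent $\mathcal N(\mu_k,1)$ reward, and the learner may randomize. The features $\phi_1,\dots,\phi_K$ span $\mathbb R^d$. Let $\mathcal V:=\{(\phi_k^\top\theta)_{k\in[K]}:\theta\in\mathbb R^d\}$. The learner knows the set of realizable models
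$$\mathcal M:=\{x+\eta\ :\ x\in\mathcal V,\ \|\eta\|_\infty\le\varepsilon\}.$$
Fix $1\le m<K$. An *answer* is a set $S$ of $m$ arms, and its *pairs* are the $p=(i,j)$ with $i\in S$ and $j\notin S$. It is correct for $\mu$ if $\mu_i\ge\mu_j$ for all its pairs. We call $\mu\in\mathcal M$ an *instance* if it has a single correct answer $S^\star$.

**Definition 1 ($\delta$-correctness).** An algorithm with stopping time $\tau_\delta$ is $\delta$-correct if it stops almost surely on every instance and, for every $\mu\in\mathcal M$, it stops with an incorrect answer with probability at most $\delta$.

A *design* is a probability vector on the arms. For $\omega\in\mathbb R_+^K$, let $\langle f,g\rangle_\omega:=\sum_k\omega_kf_kg_k$, with seminorm $\|\cdot\|_\omega$ and distance $\operatorname{dist}_\omega$. For $p=(i,j)$, let $\Lambda_p:=\{\lambda\in\mathcal M:\lambda_i\le\lambda_j\}$. This set is a polyhedron, so distances to it are attained. Let $\Lambda(S)$ be the union of the $\Lambda_p$ over the pairs of $S$. For an instance $\mu$, define
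$$v_\mu:=\max_{\omega\text{ design}}\operatorname{dist}_\omega(\mu,\Lambda(S^\star)),\qquad H_\mu:=v_\mu^2/2.$$
Since $\Lambda(S^\star)$ is the closure of the set of models for which $S^\star$ is incorrect, $H_\mu$ is the inverse complexity of Réda et al. (2021). As $0\in\Lambda(S^\star)$, we have $0<v_\mu\le\|\mu\|_\infty$.

Réda et al. also intersect $\mathcal M$ with a box $\|\mu\|_\infty\le M$, which they use in the analysis and drop in practice. We work without the box and return to it in Section 4.2.

## 3 Lower bound for Top-$m$ identification with many arms

The quantity $H_\mu$ is the information rate of a learner that knows which arms to sample. Under misspecification, arms with identical features can be unequally informative, and the best one must first be found. The following result, proved in Appendix A, measures the cost of finding it.

**Theorem 1.** *Let $\varepsilon\ge0$, $H>0$, $\delta\le0.01$ and $K':=K-m-1\ge1$. Put $G:=(\sqrt H-\sqrt2\varepsilon)_+^2$. For each statement below, there are features with $d=1$ such that every $\delta$-correct algorithm satisfies it on some instance $\mu$ with $H_\mu=H$.*

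*(a) If $G>0$, then*
$$\mathbb E_\mu[\tau_\delta]\ge\frac{L_\delta}{G}\Big(1-\frac3{\sqrt{L_\delta}}-\varepsilon\sqrt{\frac{L_\delta}{GK'}}\Big).$$

*(b) Let $T:=\min\big\{(\sqrt{L_\delta}-2)^2/G,\ (\sqrt{L_\delta}-2+\sqrt{K'/8})^2/H\big\}$, where the first term is infinite if $G=0$. Then*
$$\mathbb E_\mu[\tau_\delta]\ge\max\Big\{\frac T2,\ \frac{L_\delta}H+\frac12\Big(T-\frac{L_\delta}H\Big)-\frac{3\sqrt{L_\delta}}H\Big\}.$$

In the construction, $K'$ arms share one feature. One of them is at distance $\sqrt{2H}$ from the closest alternative. The others have their deviation shifted by up to $2\varepsilon$, which can lower their information rate to $G$.

### 3.1 Escaping the number of arms is impossible when $H\le2\varepsilon^2$

If $H\le2\varepsilon^2$, then $G=0$ and part (b) gives $\mathbb E_\mu[\tau_\delta]\ge K'/(16H)$, even in dimension one and with $\delta=0.01$. A guarantee in terms of $(H_\mu,\varepsilon,d,K,\delta)$ can therefore be sublinear in $K$ only if $H_\mu>2\varepsilon^2$. We now show that this condition suffices in every dimension.

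## 4 The Splice algorithm

We describe Splice (Split and Certify) in Section 4.1 and state its guarantee in Section 4.2.

### 4.1 Algorithm

The inputs are $\mathcal M$, $\delta$, a slack $\gamma\in(0,1)$ and an initial scale $M>0$. As in Karnin (2016), we first guess the answer and then verify it. All quantities in Algorithm 1 are defined below.

> **Algorithm 1 (Splice).** For epochs $n=1,2,\dots$, each with fresh samples:
>
> 1. *Search.* Compute a tentative answer $S$. If the search fails, go to the next epoch.
> 2. Set $\Gamma_p=0$ for every pair $p$ of $S$. For rounds $r=1,\dots,R$, with $t=rb$:
>    - *Sampling.* Choose centres $y_{p,r}$ and a design $\omega_r$. Observe each arm $k$ for a duration $b\,\omega_{r,k}$, and update the scores $\Gamma_p$.
>    - *Checkpoint.* If $r=R_0$ and $\min_p\Gamma_p<\gamma ht/4$, go to the next epoch.
>    - *Stopping rule.* If $r\ge R_0$ and $\min_p\Gamma_p\ge\sqrt{2(L+3\ell)t}$, stop and return $S$.

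**Fractional pulls.** If $Z$ is a reward of arm $k$ and $W$ is an independent Brownian bridge, then $t\mapsto tZ+W(t)$ is a Brownian motion with drift $\mu_k$ on $[0,1]$. By concatenating such paths and revealing them gradually, the learner can *observe arm $k$ for any real duration $t$*, which yields an independent $\mathcal N(t\mu_k,t)$ variable. The number of pulls in an epoch is at most its total duration plus the number of distinct arms it observes.

To keep the latter small, we use *sparse* designs, supported on at most $s:=d(d+1)/2+1+\lfloor32/\gamma^2\rfloor$ arms.

**Lemma 1 (Sparse designs).** *Let $\mu=x+\eta$ be an instance, with $x\in\mathcal V$ and $\|\eta\|_\infty\le\varepsilon$. Some sparse design $\tilde\omega$ satisfies $\operatorname{dist}_{\tilde\omega}(x,\Lambda(S^\star))\ge v_\mu-(1+\gamma/2)\varepsilon$.*

**Epochs.** Two constants $c\ge600$ and $c'>0$, depending only on $(\gamma,M)$, are fixed in Appendix C. Epoch $n$ uses
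$$h=M2^{-n},\quad \zeta=\frac{\gamma h}{12},\quad L=\log\frac{e\,n(n+1)}\delta,\quad\ell=\log(cKL),\quad\alpha=\sqrt{20\ell},$$
and the function $X(u)=\ell\sqrt{uL}+\ell^2u$. The scale $h$ is a guess for $v_\mu$. The epoch is *dense* if
$$h<\varepsilon,\qquad\text{or}\qquad K\le d^3,\qquad\text{or}\qquad X(K)\le c'\varepsilon L/h,\tag{1}$$
and *sparse* otherwise. A dense epoch has $X=X(K)$ and round length $b=1/h^2$. A sparse epoch has $X=X(d^3)$ and $b=X/(\ell dh^2)$. In both cases,
$$R_0=\lceil cX/(h^2b)\rceil,\qquad R=\lceil c(L+X)/(h^2b)\rceil.$$
To *measure* arm $k$ is to observe it for a duration $\alpha^2/\zeta^2$ and record the average $\hat\mu_k$.

**Search.** A dense epoch measures every arm and takes for $S$ a correct answer of some $\lambda\in\mathcal M$ with $\|\lambda-\hat\mu\|_\infty\le\zeta$. It fails if there is no such $\lambda$.

A sparse epoch cannot afford this. For a set of arms $W$, write $\|y\|_{\infty,W}:=\max_{k\in W}|y_k|$. Given $w>0$, $x\in\mathcal V$ and an answer $S$, call $W$ a *$w$-witness* for $(x,S)$ if $\|\lambda-x\|_{\infty,W}>\varepsilon+w$ for all $\lambda\in\Lambda(S)$. In that case $S$ is the only correct answer for $x$. Each model may have its own witness, so testing models one at a time could visit all arms. The next lemma, our main new tool, shows that a witness also separates *other* models.

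**Lemma 2 (Three models).** *For $a=1,2,3$, let $W^a$ be a $w$-witness for $(x^a,S^a)$. If the three answers are not all equal, there is a cyclic shift $(a,a',a'')$ of $(1,2,3)$ such that*
$$S^{a'}\ne S^{a''}\qquad\text{and}\qquad\|x^{a'}-x^{a''}\|_{\infty,W^a}>2\varepsilon+w.$$

Let $B$ be a barycentric spanner (Awerbuch and Kleinberg, 2008), that is, $d$ arms whose features have the largest absolute determinant. For $k\in B$, let $\psi^k\in\mathcal V$ equal $1$ at $k$ and $0$ on the rest of $B$. By Cramer's rule, $\|\psi^k\|_\infty\le1$. The sparse search has three steps.

1. Measure the arms of $B$ and set $\hat x=\sum_{k\in B}\hat\mu_k\psi^k$. The *candidates* are the vectors $\hat x+\sum_{k\in B}u_k\psi^k$, with $u_k\in(\zeta/d)\mathbb Z\cap[-2h,2h]$, that have a $4\zeta$-witness of size at most $s$ for some answer.
2. Say that two candidates *conflict* if their answers differ. While conflicts remain, measure the arm $k$ that maximizes the number of conflicting pairs $(x,x')$ with $|x_k-x'_k|>2\varepsilon+4\zeta$. Then discard every candidate with $|x_k-\hat\mu_k|>\varepsilon+2\zeta$.
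3. Return the common answer of the remaining candidates. Fail if none remains.

Greedily cutting conflicting pairs is an idea from active learning (Dasgupta, 2005; Golovin et al., 2010). Lemma 2 guarantees that each measurement cuts many of them.

**Stopping rule.** We use affine tests against convex hypotheses, in the spirit of Goldenshluger et al. (2015). In round $r$, let $\lambda_{p,r}$ be a point of $\Lambda_p$ closest to the centre $y_{p,r}$ for $\|\cdot\|_{\omega_r}$. Let $f_{p,r}$ be $y_{p,r}-\lambda_{p,r}$ divided by its seminorm, or $0$ if that seminorm vanishes. Dropping the indices of $f$, $y$ and $\omega$, we have $\|f\|_\omega\le1$ and, by convexity,
$$\langle f,\lambda-\lambda_{p,r}\rangle_\omega\le0\ \text{ for all }\lambda\in\Lambda_p,\qquad\langle f,y-\lambda_{p,r}\rangle_\omega=\operatorname{dist}_\omega(y,\Lambda_p).\tag{2}$$
If $Z_k$ is the observation of arm $k$ in this round, we set
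$$Y_{p,r}=\frac1b\sum_kf_kZ_k,\qquad\Gamma_p\leftarrow\Gamma_p+b\big(Y_{p,r}-\langle f,\lambda_{p,r}\rangle_\omega\big).$$
Since $f$ is chosen before the round, the threshold needs no factor $d$ or $K$.

**Lemma 3.** *Splice is $\delta$-correct.*

**Optimistic sampling.** As in Degenne et al. (2019), the design solves an optimistic version of the game that defines $H_\mu$.

In a dense epoch, let $N_k$ be the time spent on arm $k$ so far in the epoch, $\hat\mu_k$ its current average, and $\kappa_k=\alpha/\sqrt{N_k}$. All centres equal $\hat\mu$, and $\omega_r$ maximizes $\operatorname{dist}_\omega(\hat\mu,\Lambda(S))+\|\kappa\|_\omega$ over all designs.

In a sparse epoch, we keep one number per pair $p=(i,j)$. It is an upper confidence bound $U_{p,r}$ on the gap $x_i-x_j$ of the linear part of $\mu$. We start from
$$U_{p,1}=\hat x_i-\hat x_j+2h\nu_p,\qquad\nu_p:=\sum_{k\in B}|\psi^k_i-\psi^k_j|.$$
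The centre $y_{p,r}$ is any $y\in\mathcal V$ with $y_i-y_j=U_{p,r}$, for instance a multiple of a remaining candidate. The design $\omega_r$ maximizes $\min_p\operatorname{dist}_\omega(y_{p,r},\Lambda_p)$ over sparse designs.

The set $\Lambda_p$ is stable under addition of any $z\in\mathcal V$ with $z_i\le z_j$. By (2), $\langle f_{p,r},z\rangle_{\omega_r}\le0$ for all such $z$. Hence there is a known $\sigma_{p,r}\ge0$ with
$$\langle f_{p,r},z\rangle_{\omega_r}=\sigma_{p,r}(z_i-z_j)\qquad\text{for all }z\in\mathcal V.\tag{3}$$
We let $U_{p,r+1}$ be the largest $U\le U_{p,r}$ such that
$$b\sum_{r'\in I}\big(\sigma_{p,r'}U-Y_{p,r'}-\varepsilon\big)\le\alpha\sqrt{b|I|}\tag{4}$$
for every interval of rounds $I$ that ends at $r$ and on which the $\sigma_{p,r'}$ are not all zero.

### 4.2 Sample complexity

**Theorem 2.** *There is a constant $C$, depending only on $\gamma$ and $M$, such that the following holds for all features, all $\varepsilon\ge0$, all $\delta\in(0,1)$ and every instance with $v_\mu\le M$ (in particular, whenever $\|\mu\|_\infty\le M$). Let*
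$$\ell_\mu:=\log\Big(eK\log\frac e\delta\,\log\big(e+H_\mu^{-1}\big)\Big),\qquad\Psi(u):=\frac{\ell_\mu\sqrt{uL_\delta}+\ell_\mu^2\,u}{H_\mu}.$$

*(a) If $\sqrt{H_\mu}\ge(1+2\gamma)\sqrt2\,\varepsilon$, then Splice satisfies*
$$\mathbb E_\mu[\tau_\delta]\le\frac{L_\delta}{\big(\sqrt{H_\mu}-(1+\gamma)\sqrt2\,\varepsilon\big)^2}+C\,\Psi(d^3).$$

*(b) In all cases, it satisfies*
$$\mathbb E_\mu[\tau_\delta]\le\frac{L_\delta}{H_\mu}+C\,\Psi(K).$$

The proof is in Appendix C. Part (b) gives asymptotic optimality. In part (a), $K$ appears only inside $\ell_\mu$. Taking $M=\sqrt{2H}$ and $\gamma$ arbitrarily small, and using Theorem 1, we obtain the following.

**Corollary 1 (Sharp threshold).** *Fix $d$, $m$, $\varepsilon>0$ and $H>0$. Let $\mathcal T(K,\delta)$ be the minimax sample complexity of $\delta$-correct algorithms on instances with $H_\mu=H$, for the worst features of dimension at most $d$.*

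- *If $H\le2\varepsilon^2$ and $\delta\le0.01$ is fixed, then $\mathcal T$ is $\Omega(K)$ and $O(K\log^2K)$.*
- *If $H>2\varepsilon^2$ and $\delta$ is fixed, then $\mathcal T=O(\log^2K)$.*
- *If $H>2\varepsilon^2$, $L_\delta/\log^2K\to\infty$ and $L_\delta/K\to0$, then $\mathcal T=(1+o(1))\,L_\delta/(\sqrt H-\sqrt2\varepsilon)^2$.*

**Tightness of the remainder.** For $m\le K/2$ and $K\ge3$, Theorem 1(b) shows that the worst-case excess over $L_\delta/H$ is at least a constant times
$$\min\Big\{\frac{L_\delta}G-\frac{L_\delta}H,\ \frac{\sqrt{KL_\delta}+K}H\Big\},$$
minus $O(\sqrt{L_\delta}/H)$. Theorem 2 matches this minimum up to logarithmic factors and the term $\Psi(d^3)$. The only exception is the window $1<\sqrt{H/(2\varepsilon^2)}<1+2\gamma$, whose width is chosen by the user.

**Dependence on the dimension.** Every instance satisfies $d-1\le4\|\mu\|_\infty^2/H_\mu$ (Appendix D). For bounded means, $\Psi(d^3)$ is thus at most of order $d\sqrt{L_\delta}/H_\mu^{3/2}+d^2/H_\mu^2$, up to logarithms. This is the remainder of MisLid at $\varepsilon=0$.

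**Relation to the gap.** Let $\Delta$ be the gap between the $m$-th and $(m+1)$-th means. If $\Delta>(8\sqrt d+4)\varepsilon$, then $H_\mu>2\varepsilon^2$ (Appendix D), so we cover the $\varepsilon\sqrt d$ regime of Lattimore et al. (2020). Our condition is strictly weaker. The instances of Theorem 1(a) satisfy it with $\Delta=v_\mu-2\varepsilon$, which can be arbitrarily small compared with $\varepsilon$.

**Bounded models.** Intersecting $\mathcal M$ with a box can only increase $H_\mu$. If it does, part (a) refers to the unconstrained value. Part (b) holds with the constrained value if every epoch is made dense, since the analysis of dense epochs only uses that the sets $\Lambda_p$ are polyhedra.

## 5 Discussion

A misspecified linear model spares the learner from sampling all arms when $H_\mu$ exceeds $2\varepsilon^2$, and in the worst case only then. This threshold is the Kullback-Leibler divergence between two arms with equal features and opposite extreme deviations.

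The main weakness of Splice is computational. Its search enumerates a grid exponential in $d$, and its sparse designs are optimized over subsets of arms. Its constants are large and we report no experiments, whereas MisLid is practical. We do not know whether the threshold can be reached in polynomial time.

The power $d^3$ is probably not optimal. For moderate $\delta$, methods tailored to $\varepsilon=0$ (Fiez et al., 2019) or to unstructured arms (Kalyanakrishnan et al., 2012) can have smaller bounds than ours. Finally, our lower bounds are worst-case for a given $H_\mu$, and the finite-confidence complexity of each fixed feature matrix remains open.

## References

- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
- Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*.
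- Camilleri, R., Katz-Samuels, J., and Jamieson, K. (2021). High-dimensional experimental design and kernel bandits. arXiv:2105.05806.
- Chen, L., Gupta, A., Li, J., Qiao, M., and Wang, R. (2017). Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*.
- Dasgupta, S. (2005). Coarse sample complexity bounds for active learning. *NeurIPS*.
- Degenne, R., Koolen, W., and Ménard, P. (2019). Non-asymptotic pure exploration by solving games. *NeurIPS*.
- Degenne, R., Ménard, P., Shang, X., and Valko, M. (2020). Gamification of pure exploration for linear bandits. *ICML*.
- Degenne, R. and Serré, G. (2026). The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.
- Du, S., Kakade, S., Wang, R., and Yang, L. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- Fiez, T., Jain, L., Jamieson, K., and Ratliff, L. (2019). Sequential experimental design for transductive linear bandits. *NeurIPS*.
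- Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.
- Goldenshluger, A., Juditsky, A., and Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electronic Journal of Statistics*.
- Golovin, D., Krause, A., and Ray, D. (2010). Near-optimal Bayesian active learning with noisy observations. *NeurIPS*.
- Jedra, Y. and Proutiere, A. (2020). Optimal best-arm identification in linear bandits. *NeurIPS*.
- Kalyanakrishnan, S., Tewari, A., Auer, P., and Stone, P. (2012). PAC subset selection in stochastic multi-armed bandits. *ICML*.
- Karnin, Z. (2016). Verification based solution for structured MAB problems. *NeurIPS*.
- Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*.
- Lattimore, T., Szepesvári, C., and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
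- Li, Z., Ma, T., Hua, C., and Zhu, R. (2025). Identifying all ε-best arms in (misspecified) linear bandits. arXiv:2510.00073.
- Poiani, R., Bernasconi, M., and Celli, A. (2025). Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475.
- Réda, C., Tirinzoni, A., and Degenne, R. (2021). Dealing with misspecification in fixed-confidence linear Top-m identification. *NeurIPS*. arXiv:2111.01479.
- Simchowitz, M., Jamieson, K., and Recht, B. (2017). The simulator: Understanding adaptive sampling in the moderate-confidence regime. *COLT*.
- Tuynman, A. and Degenne, R. (2025). The batch complexity of bandit pure exploration. arXiv:2502.01425.
- Zhu, Y., Katz-Samuels, J., and Nowak, R. (2022). Near instance optimal model selection for pure exploration linear bandits. *AISTATS*.

# Appendix

## A Lower bound for Top-$m$ identification with many arms

In this section, $L=L_\delta$, $\tau=\tau_\delta$ and $v=\sqrt{2H}$.

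### A.1 A tail bound on the stopping time

**Lemma 4.** *Let $\mu$ be an instance, and let $\lambda\in\Lambda(S^\star)$ satisfy $\|\mu-\lambda\|_\infty^2\le2F$. For any $\delta$-correct algorithm and $0<t<L/F$,*
$$\mathbb P_\mu(\tau\le t)\le\pi_F(t):=\delta+\exp\big(-(\sqrt L-\sqrt{Ft})^2\big).$$
*Moreover, $\int_0^{L/F}\pi_F(t)\,dt\le3\sqrt L/F$.*

*Proof.* By continuity in $F$, we may perturb $\lambda$ and assume that $S^\star$ is incorrect for it. Let $E$ be the event that $\tau\le t$ and $S^\star$ is returned. Then $\mathbb P_\lambda(E)\le\delta$ and $\mathbb P_\mu(\tau\le t)\le\delta+\mathbb P_\mu(E)$.

Let $\mathcal L$ be the likelihood ratio of $\mu$ to $\lambda$ after $\min\{\tau,\lfloor t\rfloor\}$ pulls. For $q>1$, each pull multiplies $\mathbb E_\lambda[\mathcal L^q]$ by at most $e^{q(q-1)F}$. Hölder's inequality gives $\mathbb P_\mu(E)\le\delta^{1-1/q}e^{(q-1)Ft}$. Taking $q=\sqrt{L/(Ft)}$ proves the first claim.

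Substituting $y=\sqrt{Ft}$ bounds the integral by $(\delta L+\sqrt{\pi L})/F$. Since $\delta\sqrt L\le1$, the second claim follows. ∎

### A.2 Proof of Theorem 1

**Step 1. The instances.** Let $a\in(0,1]$ satisfy $(1-a)v\le2\varepsilon$. Put $\theta_0=2\varepsilon/a$ and $\theta=\theta_0+v$. Call the last $K'$ arms *helpers*, and define the features and two models as follows.

| Arms | Feature | $\mu^0$ | $\lambda^0$ |
|---|---|---|---|
| $1,\dots,m$ | $0$ | $-\varepsilon$ | $-\varepsilon$ |
| $m+1$ | $-a$ | $-\varepsilon-av$ | $-\varepsilon$ |
| helpers | $-1$ | $-\theta_0-\varepsilon-av$ | $-\theta_0-\varepsilon$ |

The model $\mu^0$ has parameter $\theta$, with deviations $-\varepsilon$, $\varepsilon$ and $(1-a)v-\varepsilon$ on the three groups. The model $\lambda^0$ has parameter $\theta_0$, with deviations $-\varepsilon$, $\varepsilon$ and $-\varepsilon$. For a helper $k$, let $\mu^k$ equal $\mu^0$, except that arm $k$ has deviation $-\varepsilon$, hence mean $-\theta_0-\varepsilon-v$.

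All these models lie in $\mathcal M$. The only correct answer for $\mu^0$ and $\mu^k$ is $[m]$, and $\lambda^0\in\Lambda([m])$. Also $\|\mu^0-\lambda^0\|_\infty=av$ and $\|\mu^k-\lambda^0\|_\infty=v$. The latter gives $v_{\mu^k}\le v$.

Conversely, let $\lambda\in\Lambda([m])$ have parameter $\theta'$. Some arm outside $[m]$ has mean at least $-\varepsilon$ under $\lambda$, which forces $\theta'\le\theta_0$. Hence $\lambda_k\ge-\theta_0-\varepsilon=\mu^k_k+v$. The design concentrated on $k$ then gives $v_{\mu^k}\ge v$. Thus $H_{\mu^k}=H$.

**Step 2. From $\mu^k$ to $\mu^0$.** We use the averaging argument of Auer et al. (2002). Let $\bar{\mathbb P}$ and $\bar{\mathbb E}$ be the averages over the helpers of $\mathbb P_{\mu^k}$ and $\mathbb E_{\mu^k}$. It suffices to bound $\bar{\mathbb E}[\tau]$ from below.

Consider the history up to time $\min\{\tau,\lfloor t\rfloor\}$, and let $N_k$ count the pulls of $k$ in it. The divergence between its laws under $\mu^0$ and $\mu^k$ is $(1-a)^2H\,\mathbb E_{\mu^0}[N_k]$. Since $\sum_kN_k\le t$, the inequalities of Pinsker and Jensen, with Lemma 4 for $\mu^0$, give
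$$\bar{\mathbb P}(\tau\le t)\le\pi_{a^2H}(t)+(1-a)\sqrt{\frac{Ht}{2K'}}\qquad\text{for }0<t<\frac L{a^2H}.\tag{5}$$

**Step 3. Part (a).** Take $a=1-2\varepsilon/v$, so that $a^2H=G$. The last term of (5) is $\varepsilon\sqrt{t/K'}\le\varepsilon\sqrt{L/(GK')}$. Integrating $\bar{\mathbb P}(\tau>t)$ over $[0,L/G]$ gives the claim.

**Step 4. Part (b).** Let $u=\sqrt L-2>0$ and $u'=\sqrt{K'/8}$. Take $a=\max\{1-2\varepsilon/v,\ u/(u+u')\}$. Then $T=u^2/(a^2H)$ and $(1-a)u/a\le u'$. By (5),
$$\bar{\mathbb P}(\tau\le T)\le\delta+e^{-4}+\tfrac14\le\tfrac12,$$
so $\bar{\mathbb E}[\tau]\ge T/2$. Lemma 4 for each $\mu^k$ gives $\int_0^{L/H}\bar{\mathbb P}(\tau>t)\,dt\ge(L-3\sqrt L)/H$. The integral over $t>L/H$ is at least $(T-L/H)/2$. Adding the two concludes the proof. ∎

## B Sparse designs and the search

### B.1 Proof of Lemma 1

Let $\omega$ attain $v_\mu$ and let $J=\{k:\omega_k\ge\gamma^2/32\}$, so that $|J|\le32/\gamma^2$. Let $\omega'$ and $\omega''$ be the restrictions of $\omega$ to $J$ and to its complement, with masses $q$ and $1-q$.

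Apply Carathéodory's theorem to the matrices $\phi_k\phi_k^\top$. It gives $\tilde\omega''\in\mathbb R_+^K$ of mass $1-q$, supported on at most $d(d+1)/2+1$ arms, with $\|z\|_{\tilde\omega''}=\|z\|_{\omega''}$ for all $z\in\mathcal V$. The design $\tilde\omega=\omega'+\tilde\omega''$ is sparse.

Let $p=(i,j)$ be a pair of $S^\star$ and let $\lambda=x+z+\eta'\in\Lambda_p$, with $z\in\mathcal V$ and $\|\eta'\|_\infty\le\varepsilon$. Let $\bar\eta$ equal $\eta'$ on $J\cup\{i,j\}$ and $\eta$ elsewhere. Then $x+z+\bar\eta\in\Lambda_p$, so $v_\mu\le\|z+\bar\eta-\eta\|_\omega$.

Outside $J$, the vector $\bar\eta-\eta$ has at most two nonzero entries. Hence $\|\bar\eta-\eta\|_{\omega''}\le2\varepsilon\sqrt{2\gamma^2/32}=\gamma\varepsilon/2$, and
$$\|z+\bar\eta-\eta\|_{\omega'}\le\|z+\eta'\|_{\omega'}+\varepsilon\sqrt q,$$
$$\|z+\bar\eta-\eta\|_{\omega''}\le\|z\|_{\tilde\omega''}+\frac{\gamma\varepsilon}2\le\|z+\eta'\|_{\tilde\omega''}+\varepsilon\sqrt{1-q}+\frac{\gamma\varepsilon}2.$$
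The triangle inequality in $\mathbb R^2$ gives $v_\mu\le\|\lambda-x\|_{\tilde\omega}+\varepsilon+\gamma\varepsilon/2$. ∎

### B.2 Proof of Lemma 2

**Step 1. An inequality for one witness.** Let $W$ be a $w$-witness for $(x,S)$, and let $z\in\mathcal V$ satisfy $\|z\|_{\infty,W}\le2\varepsilon+w$. Define $\chi_k(u)=\min\{u,\varepsilon+w\}$ if $k\in W$, and $\chi_k(u)=u$ otherwise. We claim that, for $i\in S$ and $j\notin S$,
$$x_i-x_j>\chi_i(\varepsilon-z_i)+\chi_j(\varepsilon+z_j).\tag{6}$$

Set $\lambda_i=x_i-\chi_i(\varepsilon-z_i)$ and $\lambda_j=x_j+\chi_j(\varepsilon+z_j)$. For the other arms, let $\lambda_k-x_k$ be the point of $[z_k-\varepsilon,z_k+\varepsilon]$ closest to $0$. The bound on $z$ implies that, for all $k$ and both signs,
$$\pm z_k-\varepsilon\le\chi_k(\varepsilon\pm z_k)\le\pm z_k+\varepsilon.\tag{7}$$
Hence $\|\lambda-x-z\|_\infty\le\varepsilon$ and $\lambda\in\mathcal M$. The same bound on $z$ gives $\|\lambda-x\|_{\infty,W}\le\varepsilon+w$. Therefore $\lambda\notin\Lambda(S)$, so $\lambda_i>\lambda_j$, which is (6).

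**Step 2. Three consequences.** For $i\in S$, $j,j'\notin S$ and $z$ as above,
$$x_i-x_j>2\varepsilon,\tag{8}$$
$$z_j-z_i<(x_i-x_j)+2\varepsilon,\tag{9}$$
$$z_j-z_{j'}<(x_i-x_j)+(x_i-x_{j'}).\tag{10}$$
Inequality (8) is (6) with $z=0$, and (9) follows from (6) and (7). For (10), add (6) for $(z,i,j)$ and for $(-z,i,j')$:
$$(x_i-x_j)+(x_i-x_{j'})>\big[\chi_i(\varepsilon-z_i)+\chi_i(\varepsilon+z_i)\big]+\big[\chi_j(\varepsilon+z_j)+\chi_{j'}(\varepsilon-z_{j'})\big].$$
The first bracket is $2\varepsilon$ if $i\notin W$, and $\min\{2\varepsilon,2\varepsilon+w-|z_i|\}\ge0$ otherwise. If $j$ or $j'$ is outside $W$, the second bracket is at least $z_j-z_{j'}$ by (7), and (10) follows.

If both are in $W$, apply the last display to $uz$, where $u=w/(2\varepsilon+w)$. No truncation occurs, so the right-hand side is $4\varepsilon+u(z_j-z_{j'})$. This is at least $z_j-z_{j'}$, because $(1-u)(z_j-z_{j'})\le2(1-u)(2\varepsilon+w)=4\varepsilon$.

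**Step 3. Three answers.** Suppose that the lemma fails. Then Step 2 applies to model $a$ with $z=\pm(x^{a'}-x^{a''})$ whenever $S^{a'}\ne S^{a''}$.

Let $P_a$ be the set of arms that are in $S^a$ only. Let $Q_a$ be the set of arms that are in the two other answers but not in $S^a$. We have
$$m=|S^1\cap S^2\cap S^3|+|Q_1|+|Q_2|+|Q_3|+|P_a|-|Q_a|,$$
so the difference $|P_a|-|Q_a|$ does not depend on $a$.

*The difference is zero.* The answers are not all equal, so after relabelling there are $i\in Q_3$ and $j\in P_3$. Apply (9) to model 1 with $z=x^3-x^2$:
$$(x^3_j-x^3_i)+(x^2_i-x^2_j)<(x^1_i-x^1_j)+2\varepsilon.$$
By (8) for model 3, this gives $x^2_i-x^2_j<x^1_i-x^1_j$. Exchanging models 1 and 2 gives the reverse inequality, a contradiction.

*The difference is positive.* Pick $i_a\in P_a$ for each $a$, and let $\xi_{aa'}=x^a_{i_a}-x^a_{i_{a'}}$. Apply (10) to model 1 with $z=x^2-x^3$ and $(i,j,j')=(i_1,i_2,i_3)$:
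$$\xi_{23}+\xi_{32}<\xi_{12}+\xi_{13}.$$
Summing over the three cyclic shifts puts the same six terms on both sides, a contradiction.

*The difference is negative.* Since $\mathcal M=-\mathcal M$, the set $W^a$ is a $w$-witness for $(-x^a,[K]\setminus S^a)$ in the Top-$(K-m)$ problem. Taking complements exchanges $P_a$ and $Q_a$, so the previous case applies. ∎

### B.3 Guarantee of the search

Fix an instance $\mu=x+\eta$ and write $v=v_\mu$. Call an epoch *suitable* if it is dense or if $v\ge(2+4\gamma)\varepsilon$. Define its *rate* as $g=v$ if it is dense, and $g=v-(2+\gamma)\varepsilon$ if it is sparse. In a suitable epoch,
$$g\ge\frac{3\gamma v}{2+4\gamma}\ge\frac{\gamma v}2.\tag{11}$$

**Lemma 5.** *A sparse search makes at most $C_\gamma d^3\ell$ measurements, where $C_\gamma$ depends only on $\gamma$. If an epoch is suitable, $h\le v$, and all its measurements are within $\zeta$ of the true means, then its search returns $S^\star$.*

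*Proof.* Suppose that $N$ candidates and $E>0$ ordered conflicting pairs remain, and fix a witness for each candidate. There are $NE$ ordered triples whose last two members conflict. By Lemma 2 with $w=4\zeta$, each has a cyclic shift in which the last two members conflict and differ by more than $2\varepsilon+4\zeta$ on the witness of the first.

At least $NE/3$ triples thus have this property. So one witness serves at least $E/3$ conflicting pairs, and one of its arms serves at least $E/(3s)$. Whatever value is measured on that arm, each such pair loses a member.

Each step therefore multiplies $E$ by at most $1-1/(3s)$. There are at most $(1+48d/\gamma)^d$ candidates initially. The number of measurements is at most $d+1+6sd\log(1+48d/\gamma)\le C_\gamma d^3\ell$, using $\log d\le\ell$.

We turn to the second claim. In a dense epoch, $\mu$ itself is a valid choice of $\lambda$. Every valid choice has $\|\lambda-\mu\|_\infty\le2\zeta<v$, so it lies outside $\Lambda(S^\star)$ and its only correct answer is $S^\star$.

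In a sparse epoch, $\varepsilon\le h$, so $|x_k-\hat x_k|\le2h$ on $B$. Rounding these coordinates towards $\hat x$ gives a grid point $x^\circ$ with $\|x^\circ-x\|_\infty\le\zeta$. By (11), $g\ge6\zeta$. Lemma 1 then gives
$$\operatorname{dist}_{\tilde\omega}(x^\circ,\Lambda(S^\star))\ge g+\varepsilon-\zeta>\varepsilon+4\zeta.$$
So the support of $\tilde\omega$ is a $4\zeta$-witness for $(x^\circ,S^\star)$. The candidate $x^\circ$ is within $\varepsilon+2\zeta$ of every measurement, and is never discarded. ∎

## C $\delta$-correctness and sample complexity analysis

Let $D=\ell^2K$ in a dense epoch and $D=\ell^2d^3$ in a sparse one, so that $X=\sqrt{DL}+D$. By (1) and the definitions,
$$X\le X(K)\le2\ell^2KL,\qquad\frac1{h^2}\le b\le\frac X{h^2},\qquad R\le4c\ell^2KL\le e^{3\ell}.\tag{12}$$
Define the noise $e_{p,r}=Y_{p,r}-\langle f_{p,r},\mu\rangle_{\omega_r}$, and set it to zero for rounds that are not played. Given what was revealed before round $r$, the variable $be_{p,r}$ is a centred Gaussian of variance at most $b$. Hence, conditionally on the search, for every interval of rounds $I$, every $u>0$ and each sign,
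$$\mathbb P\Big(\pm b\sum_{r\in I}e_{p,r}\ge u\sqrt{b|I|}\Big)\le e^{-u^2/2}.\tag{13}$$
By (2), for every $\lambda\in\Lambda_p$,
$$\Gamma_p\le b\sum_r\langle f_{p,r},\mu-\lambda\rangle_{\omega_r}+b\sum_re_{p,r},\tag{14}$$
where the sums run over the rounds played so far.

### C.1 Correctness

We prove Lemma 3. Let $\mu\in\mathcal M$ and condition on the search of epoch $n$. If $S$ is incorrect, one of its pairs $p$ satisfies $\mu\in\Lambda_p$. Taking $\lambda=\mu$ in (14) bounds $\Gamma_p$ by its noise. By (13) and a union bound over the rounds, $S$ is returned with probability at most
$$Re^{-L-3\ell}\le e^{-L}\le\frac\delta{n(n+1)}.$$
These bounds sum to $\delta$. On an instance, every epoch with $h\le v/6$ is suitable, because either $v\ge6\varepsilon$ or $h<\varepsilon$. By Lemmas 6 and 8 below, each such epoch stops with probability at least $0.99$. Hence $\tau_\delta$ is almost surely finite. ∎

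### C.2 Restriction to a good event

From now on, $\mu=x+\eta$ is a fixed instance. The good event $\mathcal E$ of an epoch is the intersection of three events.

1. Every measurement of the search is within $\zeta$ of the true mean.
2. For all pairs $p$ of $S$ and all intervals of rounds $I$, $|b\sum_{r\in I}e_{p,r}|\le\alpha\sqrt{b|I|}$.
3. If the epoch is dense, then $|\hat\mu_k-\mu_k|\le\kappa_k$ for all $k$ at the start of every round.

**Lemma 6.** *If $c\ge\max\{600,C_\gamma\}$, then given the earlier epochs, $\mathbb P(\mathcal E^c)\le1/(100KL)$.*

*Proof.* Sparse epochs have $d^3<K$, so by Lemma 5 every search makes at most $e^{2\ell}$ measurements. Each is inaccurate with probability at most $2e^{-\alpha^2/2}=2e^{-10\ell}$. By (13), the second event fails with probability at most $2K^2R^2e^{-10\ell}\le2e^{-2\ell}$.

For the third, let $N_0=\alpha^2/\zeta^2$. In a dense epoch $b\le N_0$, so $N_k\in[N_0,(1+R)N_0]$. Cover this range by at most $R$ intervals $[u,2u]$. A standard Brownian motion exceeds $\alpha\sqrt u$ in absolute value before time $2u$ with probability at most $2e^{-\alpha^2/4}$. The third event thus fails with probability at most $2KRe^{-5\ell}\le2e^{-\ell}$.

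The total is at most $6e^{-\ell}=6/(cKL)$. ∎

### C.3 Analysis under a good event

**Sampling rule analysis.** We show that all scores grow at the rate $g$.

**Lemma 7.** *There is $C_0$, depending only on $\gamma$, such that the following holds on $\mathcal E$ if $S=S^\star$. After any round $r$, with $t=rb$, every pair satisfies*
$$\Gamma_p\ge gt-C_0\big(\sqrt{Dt}+X/h\big).$$

*Proof.* We fix $p=(i,j)$ and drop it from the indices. Step 1 treats dense epochs, and Steps 2 to 4 treat sparse ones.

**Step 1. Dense epochs.** On $\mathcal E$, we have $\|\hat\mu-\mu\|_\omega\le\|\kappa\|_\omega$ for every $\omega$. The objective that defines $\omega_r$ is therefore at least $v$ at an optimal design for $\mu$. It follows that $\operatorname{dist}_{\omega_r}(\hat\mu,\Lambda_p)\ge v-\|\kappa\|_{\omega_r}$. By (2), the score increases in round $r$ by at least $b(v-2\|\kappa\|_{\omega_r}+e_r)$.

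Since $b\omega_{r,k}\le N_k$, we have $b\omega_{r,k}/N_k\le2\log(1+b\omega_{r,k}/N_k)$. These logarithms telescope over the rounds. By the Cauchy-Schwarz inequality,
$$b\sum_r\|\kappa\|_{\omega_r}\le\Big(t\alpha^2\sum_k\sum_r\frac{b\omega_{r,k}}{N_k}\Big)^{1/2}\le\alpha\sqrt{2Kt\log(1+R)}\le13\sqrt{Dt}.$$
The noise contributes at most $\alpha\sqrt t\le5\sqrt{Dt}$, which proves the claim.

**Step 2. Optimism in sparse epochs.** Let $\xi=x_i-x_j$ and $E_r=U_r-\xi$. By (3),
$$Y_r=\sigma_r\xi+\langle f_r,\eta\rangle_{\omega_r}+e_r,\qquad|\langle f_r,\eta\rangle_{\omega_r}|\le\varepsilon.\tag{15}$$
The bound on the bias is the Cauchy-Schwarz step also used by Lattimore et al. (2020) and Camilleri et al. (2021).

Since $|\hat x_k-x_k|\le2h$ on $B$, we have $0\le E_1\le4h\nu_p$. By (15), the value $U=\xi$ satisfies every constraint (4) on $\mathcal E$. Hence $(E_r)$ is nonnegative and nonincreasing.

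Apply (3) to $z=\sum_{k\in B}\operatorname{sign}(\psi^k_i-\psi^k_j)\psi^k$. This vector has $z_i-z_j=\nu_p$ and $\|z\|_\infty\le d$. So $\sigma_r\nu_p\le d$, and
$$\sigma_rE_1\le4dh\qquad\text{for all }r.\tag{16}$$

Since $E_r\ge0$, subtracting $y_r-x$ maps $\Lambda_p$ into itself. Therefore $\operatorname{dist}_{\tilde\omega}(y_r,\Lambda_p)\ge\operatorname{dist}_{\tilde\omega}(x,\Lambda_p)$. This holds for every pair, so Lemma 1 and the choice of $\omega_r$ give $\operatorname{dist}_{\omega_r}(y_r,\Lambda_p)\ge v-(1+\gamma/2)\varepsilon$.

Define the loss $\rho_r=\sigma_rU_r-Y_r-\varepsilon$. By (2) and (3), the score increases in round $r$ by $b(\operatorname{dist}_{\omega_r}(y_r,\Lambda_p)-\varepsilon-\rho_r)$. Thus
$$\Gamma_p\ge\big(v-(2+\gamma/2)\varepsilon\big)t-b\sum_r\rho_r.\tag{17}$$

**Step 3. The loss while $E_r$ is nearly constant.** Let $q=1+\gamma/4$. Let $I$ be an interval of rounds of duration $t_I=b|I|$, let $r^+$ be the next round, and suppose that $E_r\le qE_{r^+}$ on $I$.

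Inequality (4) holds on $I$ with $U=U_{r^+}$. This is by construction if some $\sigma_r$ is nonzero on $I$, and by (15) otherwise. Substituting (15) into it gives
$$b\sum_{r\in I}\sigma_rE_{r^+}\le2\varepsilon t_I+2\alpha\sqrt{t_I}.$$
Now write $\rho_r=(\sigma_rU_{r^+}-Y_r-\varepsilon)+\sigma_r(E_r-E_{r^+})$. We obtain
$$b\sum_{r\in I}\rho_r\le\alpha\sqrt{t_I}+\frac\gamma4\big(2\varepsilon t_I+2\alpha\sqrt{t_I}\big)\le\frac{\gamma\varepsilon t_I}2+2\alpha\sqrt{t_I}.\tag{18}$$

**Step 4. Summing over scales.** Let $J=\lceil3\ell/\log q\rceil$, so that $q^J\ge R$. For $0\le u<J$, the rounds played so far with $q^{-u-1}E_1<E_r\le q^{-u}E_1$ form an interval, which we call a block.

Inequality (18) applies to each nonempty block without its last round. By (15), $\rho_r\le\sigma_rE_r-e_r$. With (16), the last round of a block thus has $b\rho_r\le4dhb+\alpha\sqrt b$.

The rounds outside the blocks form an interval on which $E_r\le E_1/R$. The same inequality bounds their total contribution by $4dhb+\alpha\sqrt t$. Summing, and using the Cauchy-Schwarz inequality over the blocks,
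$$b\sum_r\rho_r\le\frac{\gamma\varepsilon t}2+4\alpha\sqrt{Jt}+4(J+1)dhb.$$
Up to factors depending on $\gamma$, we have $\alpha\sqrt J\lesssim\ell\le\sqrt D$ and $(J+1)dhb\lesssim\ell dhb=X/h$. Substituting into (17) proves the lemma. ∎

**Stopping rule analysis.** Say that an epoch *passes* if it reaches round $R_0$ and is not abandoned at the checkpoint.

**Lemma 8.** *For $c$ large enough in terms of $\gamma$, there is $C_1$, depending on $(\gamma,M,c)$ but not on $c'$, such that:*

1. *An epoch makes at most $C_1(L+X)/h^2$ pulls, and at most $C_1X/h^2$ if it does not pass.*
2. *On $\mathcal E$, if the epoch passes, then $S=S^\star$ and $v\ge\gamma h/8$.*
3. *On $\mathcal E$, a suitable epoch with $h\le v$ passes.*
4. *On $\mathcal E$, a suitable epoch that passes ends the algorithm and makes at most $2L/g^2+C_1X/h^2$ pulls.*

*Proof.* Let $t_0=R_0b$, so that $cX\le h^2t_0\le(c+1)X$. Since $\alpha^2\le20D$ and $D\le X$, we can choose $c$, in terms of $\gamma$ only, such that
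$$\max\big\{\alpha\sqrt{t_0},\ C_0(\sqrt{Dt_0}+X/h)\big\}\le\gamma ht_0/8.\tag{19}$$
In this proof, $O(\cdot)$ hides constants depending on $(\gamma,M,c)$.

*Claim 1.* By Lemma 5, the search lasts $O(D/h^2)$ in both kinds of epoch. The rounds last at most $Rb\le(c+1)(L+X)/h^2$, and at most $t_0$ if the epoch does not pass.

It remains to count distinct arms. A dense epoch observes $K\le X$ arms. A sparse epoch has $R=O(\ell d(1+L/X))$, so it observes at most
$$C_\gamma d^3\ell+sR=O(D+DL/X)=O(X)$$
arms, since $DL/X\le\sqrt{DL}$. As $h\le M$, the search and the distinct arms together account for $O(X/h^2)$ pulls.

*Claim 2.* Let $\bar\omega$ be the average of the first $R_0$ designs. By (14), the Cauchy-Schwarz inequality and (19), every $\lambda\in\Lambda(S)$ satisfies
$$\gamma ht_0/4\le t_0\|\mu-\lambda\|_{\bar\omega}+\gamma ht_0/8.$$
So $\operatorname{dist}_{\bar\omega}(\mu,\Lambda(S))\ge\gamma h/8>0$, which gives both conclusions.

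*Claim 3.* By Lemma 5, $S=S^\star$. By (11), $g\ge\gamma h/2$. Lemma 7 and (19) give $\Gamma_p\ge3\gamma ht_0/8$ at round $R_0$ for all pairs.

*Claim 4.* By Claim 2 and (11), $S=S^\star$ and $g\ge\gamma^2h/16$. Define
$$A=\sqrt{2L+6\ell}+C_0\sqrt D,\qquad t_1=\frac{A^2}{g^2}+\frac{2C_0X}{gh}.$$
For $t\ge t_1$,
$$gt\ge\frac{gt}2+\frac{A^2}{2g}+\frac{C_0X}h\ge A\sqrt t+\frac{C_0X}h.$$
By Lemma 7, the stopping condition holds at any round with $t\ge\max\{t_0,t_1\}$.

Since $\ell\le D$, we have $A\le\sqrt{2L}+(C_0+3)\sqrt D$. Hence $t_1\le2L/g^2+C'X/h^2$, where $C'$ depends only on $\gamma$. If $c\ge\max\{C',512/\gamma^4\}$, then $t_1\le c(L+X)/h^2\le Rb$. The algorithm thus stops in this epoch, and the rounds last at most $\max\{t_0,t_1+b\}\le2L/g^2+O(X/h^2)$. Adding the search and the distinct arms concludes the proof. ∎

### C.4 Computing the sample complexity

We prove Theorem 2. Fix $c$ as required by Lemmas 6 and 8, and set $c'=\gamma/(3C_1)$. We index the quantities of epoch $n$ by $n$, and write $\tau_n$ for its number of pulls, which is zero if it is not reached. The constant $C$ depends only on $(\gamma,M)$ and may change between lines.

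For part (a), let $N$ be the first epoch with $h_N\le v$. The assumption reads $v\ge(2+4\gamma)\varepsilon$, so all epochs are suitable. For part (b), let $N$ be the first epoch with $h_N\le v/6$. In both cases, every epoch $n\ge N$ is suitable and has $h_n\le v$.

Since $v\le M$, we have $h_N\ge v/2$ in part (a) and $h_N\ge v/12$ in part (b). Hence $N\le\log_2(12M/v)$ and, for $u\ge1$,
$$L_N\le L_\delta+C\ell_\mu,\qquad\ell_N\le C\ell_\mu,\qquad\sum_{n\le N}\frac{X_n(u)}{h_n^2}\le C\,\Psi(u).\tag{20}$$

**Step 1. Outside the good events.** By Lemma 8 and (12), $\tau_n\le3C_1KL_n\ell_n^2/h_n^2$. With Lemma 6,
$$\sum_{n\le N}\mathbb E[\tau_n\mathbf 1_{\mathcal E_n^c}]\le C\ell_N^2/v^2.$$
By Lemma 8, epoch $N+u$ is reached only if $\mathcal E_N,\dots,\mathcal E_{N+u-1}$ all fail. For $u\ge1$, this has probability at most $100^{-u}/(KL_N)$. Since $L_{n+1}\le2L_n$ and $\ell_{n+1}\le2\ell_n$, the bound on $\tau_n$ grows by a factor of at most $32$ per epoch. So $\sum_{n>N}\mathbb E[\tau_n]\le C\ell_N^2/v^2$, and
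$$\mathbb E_\mu[\tau_\delta]\le\mathbb E[\Sigma]+C\,\Psi(1),\qquad\text{where }\Sigma:=\sum_{n\le N}\tau_n\mathbf 1_{\mathcal E_n}.\tag{21}$$

**Step 2. Part (a).** At most one epoch ends the algorithm, so Lemma 8 gives
$$\Sigma\le\frac{2L_N}{(v-(2+\gamma)\varepsilon)^2}+C_1\sum_{n\le N}\frac{X_n}{h_n^2}.$$
For $n\le N$ we have $h_n\ge v/2\ge\varepsilon$. By (1), $X_n\le X_n(d^3)+c'\varepsilon L_N/h_n$, whether the epoch is dense or sparse. Moreover, $\sum_{n\le N}h_n^{-3}\le10/v^3$. With our choice of $c'$,
$$\Sigma\le\frac{2L_N}{(v-(2+\gamma)\varepsilon)^2}+\frac{4\gamma\varepsilon L_N}{v^3}+C\,\Psi(d^3)\le\frac{2L_N}{(v-2(1+\gamma)\varepsilon)^2}+C\,\Psi(d^3).$$
The second inequality uses the convexity of $u\mapsto u^{-2}$. Since $v-2(1+\gamma)\varepsilon\ge\gamma v/3$, replacing $L_N$ by $L_\delta$ costs at most $C\Psi(1)$ by (20). Substituting $v=\sqrt{2H_\mu}$ and using (21) proves part (a).

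**Step 3. Part (b).** Consider an epoch $n\le N$ on its good event. We claim that it makes at most $CX_n(K)/h_n^2$ pulls, plus $2L_n/v^2$ if it ends the algorithm. This is immediate from Lemma 8 if the epoch is dense or does not pass.

Suppose that it is sparse and passes. Then $v\ge\gamma h_n/8$ by Lemma 8, and $\varepsilon L_n/h_n<X_n(K)/c'$ by (1). If the epoch is suitable, (11) gives
$$\frac{2L_n}{g^2}-\frac{2L_n}{v^2}\le\frac{C\varepsilon L_n}{v^3}\le\frac{CX_n(K)}{h_n^2},$$
and Claim 4 of Lemma 8 applies. If it is not suitable, then $\varepsilon>v/6\ge\gamma h_n/48$. So $L_n\le CX_n(K)$, and Claim 1 of Lemma 8 applies.

Summing over $n\le N$ and using (20) gives $\Sigma\le L_\delta/H_\mu+C\Psi(K)$. With (21), this proves part (b). ∎

## D Technical tools

The following bounds are used only for the comparisons of Section 4.2.

**Lemma 9.** *Every instance with gap $\Delta$ satisfies*
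$$v_\mu\ge\frac{\Delta-4\varepsilon}{2\sqrt d}-2\varepsilon\qquad\text{and}\qquad(d-1)H_\mu\le4\|\mu\|_\infty^2.$$

*Proof.* By the theorem of Kiefer and Wolfowitz (1960), some design $\omega$ satisfies $\|z\|_\infty\le\sqrt d\,\|z\|_\omega$ for all $z\in\mathcal V$. Let $p=(i,j)$ be a pair of $S^\star$ and let $\lambda\in\Lambda_p$. Then $\lambda-\mu$ is within $2\varepsilon$ in sup-norm of some $z\in\mathcal V$, and $z_j-z_i\ge\Delta-4\varepsilon$. So $\|z\|_\omega\ge(\Delta-4\varepsilon)/(2\sqrt d)$, which gives the first bound.

For the second, let $\omega$ attain $v_\mu$ and let $p=(i,j)$ be a pair of $S^\star$. If $z\in\mathcal V$ has $z_j-z_i=\mu_i-\mu_j$, then $\mu+z\in\Lambda_p$ and $\|z\|_\omega\ge v_\mu$. By homogeneity, $|z_i-z_j|\le2\|\mu\|_\infty\|z\|_\omega/v_\mu$ on $\mathcal V$. Any two arms $k,k'$ are linked by at most two pairs, so
$$|z_k-z_{k'}|\le4\|\mu\|_\infty\|z\|_\omega/v_\mu\qquad\text{for all }z\in\mathcal V.$$
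In particular, $\|\cdot\|_\omega$ is a norm on $\mathcal V$. For an orthonormal basis $z^1,\dots,z^d$, the display gives $\sum_a(z^a_k-z^a_{k'})^2\le8\|\mu\|_\infty^2/H_\mu$. Average over independent $k,k'\sim\omega$. The left-hand side becomes $2\big(d-\sum_a\langle z^a,\mathbf 1\rangle_\omega^2\big)$, which is at least $2(d-1)$ by Bessel's inequality. ∎
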